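\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\def\T{{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Asymptotic Normality of the Gradient-bridged Posterior:\\
A Short Proof from One Data-dependent Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proofs of posterior asymptotic normality usually combine a local approximation with a separate result on the rate of contraction. The Bernstein--von Mises theorem of Zeng, Yang, Xu and Duan for the gradient-bridged posterior was argued in this way, with the contraction result taken from the semiparametric literature. In this article, we replace both parts by one short, self-contained argument. We select a point at which the normal approximation fails, and observe that the local expansion prevents it from being near the center while the separation condition prevents it from being far away. The printed theorem needs two amendments: its separation condition must refer to the averaged log-likelihood, and must allow the radius to depend on the data. A counterexample shows that the theorem is false if either is omitted. With these amendments we obtain both of its conclusions, for a general nuisance space and without smoothness or independence assumptions.
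\end{abstract}

\noindent Keywords: Bernstein--von Mises theorem; Generalized Bayes; Integrated likelihood; Local asymptotic normality; Total variation.

\section{Introduction}

When a model ties a latent variable $z$ to a parameter $\beta$ through the minimization of a loss $h(\beta,z;y)$, it is convenient to penalize the gradient of the loss instead of solving for the minimizer. The \textit{gradient-bridged posterior} of \citet{zeng2025} does so through the likelihood
\begin{equation}\label{eq:model}
L_n(\beta,z)= g(y;\beta,z)\exp\bigl\{-\lambda\|\nabla_z h(\beta,z;y)\|^2\bigr\},
\end{equation}
for a kernel $g$ and some $\lambda>0$. The main guarantee for this construction is their Theorem 2, a Bernstein--von Mises theorem for the marginal posterior of $\beta$. Besides consistency of the maximum likelihood estimator $\hat\beta_n$, it has two hypotheses: a quadratic expansion of the integrated likelihood near $\hat\beta_n$, and a separation condition at distance $M_n/\sqrt n$ from $\hat\beta_n$ for every $M_n\to\infty$.

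The only earlier proof that we know is the original one. It applies dominated convergence on a fixed ball, compares the posterior and the normal law conditioned on that ball, and lets the ball grow slowly. For the mass outside the ball it cites \citet[Lemma 6.1]{bickel2012}, a contraction result for independent, identically distributed data from a correctly specified model, which in turn rests on a lower bound for the normalizing constant. A last step cites \citet[Lemma 28]{miller2021}.

Other routes to normality start from different hypotheses. The general limit theorems of \citet[Theorem 2.1]{kleijn2012} and \citet[Theorem 5.1]{bickel2012} assume contraction at rate $n^{-1/2}$, which is the difficult part here. \citet[Theorem 4]{miller2021} has a concise proof by generalized dominated convergence, but needs a cubic bound on the remainder over a fixed neighborhood. More recently, \citet{brunel2026} treats log-concave posteriors by convex analysis, and \citet{rosa2026} obtains bounded-Lipschitz approximations in smooth models by Stein's method. Neither structure is available for a general kernel in \eqref{eq:model}.

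The obstacle is that a likelihood can be very low on a region that still carries much of the mass. In the local coordinate $x=\sqrt n(\beta-\hat\beta_n)$, consider $\exp(-x^2/2)+R^{-1}\psi(x/R)$, where $\psi$ is a bounded probability density. As $R\to\infty$ the second term vanishes uniformly, yet its integral remains one. Separation at a single radius $M_n$ bounds the outside mass only by a multiple of $n^{d/2}\exp(-\delta M_n^2)$ in dimension $d$, which is of no use when $M_n$ grows slowly. In fact, we will use this function to show that the theorem is false when read literally.

Our approach is to let the data choose the radius. Once the separation condition is stated for the averaged log-likelihood and for data-dependent radii, both hypotheses can be applied at the same point, chosen where the normal approximation is poor. This gives one inequality on all of $\mathbb R^d$, and the theorem follows by integrating it. The proof needs no dominated convergence, conditioned posterior or preliminary contraction rate, and it cites no statistical result. We also settle the versions in which the sequences are non-random, by a proof where they are true and a counterexample where they are not.

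\section{Method}

\subsection{Rescaled posterior}

We keep the setting of \citet[Section 4]{zeng2025}. The parameter $\beta$ ranges over $\Theta\subset\mathbb R^d$, and $z$ over a space $\mathcal H$ carrying a measure $\Pi_0$; the Hilbert structure of $\mathcal H$ plays no role. Probabilities and $o_P$ terms refer to the law of the data $y$ under the true values $(\beta_0,z_0)$, and all functions are jointly measurable. The prior has a probability density $\pi_0$ that is continuous and positive at $\beta_0$. Put
\[
l_n=\log L_n,\qquad S_n(\beta)=\int_{\mathcal H}L_n(\beta,z)\dd\Pi_0(z),\qquad s_n=\log S_n,
\]
and extend $L_n$ and $\pi_0$ by zero outside $\Theta$. The marginal posterior, taken to be well defined, has density $\pi_n\propto S_n\pi_0$. We write $q_n$ for the posterior density of $\sqrt n(\beta-\hat\beta_n)$, and $B_\epsilon(\beta_0)$ for the open ball of radius $\epsilon$ about $\beta_0$.

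In the local coordinate, the likelihood ratio, the prior ratio and the Gaussian target are
\[
f_n(x)=\frac{S_n(\hat\beta_n+x/\sqrt n)}{S_n(\hat\beta_n)},\qquad
p_n(x)=\frac{\pi_0(\hat\beta_n+x/\sqrt n)}{\pi_0(\beta_0)},\qquad
f(x)=\exp\Bigl(-\frac12x^\T H_0x\Bigr),
\]
for a positive definite matrix $H_0$. Thus $q_n\propto f_np_n$ and $\int p_n=n^{d/2}/\pi_0(\beta_0)$.

\subsection{Reduction to one data-dependent point}

We measure the error $|f_np_n-f|$ against the weight
\[
w_n(x)=e^{-\|x\|}\{1+p_n(x)\}.
\]
This weight is bounded below on each ball, so a local expansion makes the relative error small there. Its exponential factor decays more slowly than a Gaussian, so separation makes the relative error small far away. Including $p_n$ spares us any bound on the prior away from $\beta_0$, while $\int w_n$ stays bounded. To control the relative error everywhere, it is enough to examine one point where it is too large, should such a point exist.

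\begin{remark}
The ingredients have precedents. Expansions along arbitrary random sequences are a standard way to express uniformity \citep{murphy2000,bickel2012}, and are used to control posterior integrals for the profile sampler \citep{lee2005,cheng2008}. Bounding the remote part by the total prior mass, normalizing only at the end, and deducing concentration from normality all appear in \citet{miller2021}. A slowly growing radius is used by \citet{zeng2025}. Our simplification is to feed the same point into both hypotheses, with a weight that makes this sufficient.
\end{remark}

\section{Asymptotic Theory}

Throughout this section, $\hat\beta_n\to\beta_0$ in probability. The two hypotheses are as follows.

\begin{assumption}\label{as:lan}
For some positive definite $H_0$ and every sequence $h_n=h_n(y)$ bounded by a constant,
\[
s_n(\hat\beta_n+h_n/\sqrt n)-s_n(\hat\beta_n)=-\frac12h_n^\T H_0h_n+o_P(1).
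\]
\end{assumption}

\begin{assumption}\label{as:sep}
For some $\delta>0$ and every sequence $M_n=M_n(y)$ bounded below by constants that tend to infinity,
\[
\Pr\biggl\{\frac{\Delta_n(M_n)}{n}\ge\frac{\delta M_n^2}{n}\biggr\}\to1,\qquad
\Delta_n(M)=\inf_{z\in\mathcal H}\ \inf_{\sqrt n\|\beta-\hat\beta_n\|\ge M}\bigl\{l_n(\hat\beta_n,z)-l_n(\beta,z)\bigr\}.
\]
\end{assumption}

Assumption \ref{as:lan} includes that its left side is defined and finite with probability tending to one. If $L_n$ has zeros, $\Delta_n(M)\ge t$ means that $L_n(\beta,z)\le e^{-t}L_n(\hat\beta_n,z)$ throughout the range of the infimum.

These are the hypotheses of \citet[Theorem 2]{zeng2025}, with the suppressed argument $z$ restored and with three points settled. First, the printed separation condition does not divide $\Delta_n$ by $n$. We do, as in the condition of \citet{bickel2012} on which it is modeled. Second, we allow $M_n$ to depend on the data. Both changes strengthen the literal condition, and Example \ref{ex:shoulder} shows that neither can be omitted. Third, $h_n$ may depend on the data, which is the meaning of stochastic local asymptotic normality in \citet[equation (2.6)]{bickel2012}; non-random $h_n$ are treated in Theorem \ref{thm:fixed} and Example \ref{ex:spike}. The expansion is an explicit hypothesis of the original theorem, so we do not use \citet[Lemma 1]{zeng2025}, which concerns sufficient conditions for it.

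The whole argument rests on the following inequality.

\begin{lemma}\label{lem:main}
Under Assumptions \ref{as:lan} and \ref{as:sep}, for each $\eta>0$, with probability tending to one,
\begin{equation}\label{eq:main}
|f_n(x)p_n(x)-f(x)|\le\eta\,w_n(x)
\end{equation}
for almost every $x\in\mathbb R^d$.
\end{lemma}

Integrating over $x$ yields the Bernstein--von Mises theorem.

\begin{theorem}\label{thm:bvm}
Under Assumptions \ref{as:lan} and \ref{as:sep}, the following limits hold in probability:
\begin{gather}
\dtv\bigl\{q_n,\mathcal N(0,H_0^{-1})\bigr\}\to0,\label{eq:tv}\\
\int_{B_\epsilon(\beta_0)}\pi_n(\beta)\dd\beta\to1\quad\text{for each }\epsilon>0.\label{eq:conc}
\end{gather}
\end{theorem}

\begin{remark}
The proof uses less than is assumed. The estimator $\hat\beta_n$ need not maximize anything, and separation is needed only for $s_n$. The quadratic bound on $\Delta_n(M_n)$ can be weakened to $\Delta_n(M_n)\ge c\log M_n$ for some $c>d$, by replacing $e^{-\|x\|}$ with $(1+\|x\|)^{-a}$, $d<a<c$, throughout. A bounded improper prior is also allowed, since $\int w_n$ is then trivially bounded.
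\end{remark}

For non-random sequences, the following parts of the theorem survive.

\begin{theorem}\label{thm:fixed}
Suppose that Assumption \ref{as:lan} is required only for constant, non-random sequences $h_n$.
\begin{enumerate}
\item[(a)] If Assumption \ref{as:sep} holds and $\hat\beta_n$ maximizes the marginal likelihood $S_n$, then \eqref{eq:tv} and \eqref{eq:conc} hold.
\item[(b)] If Assumption \ref{as:sep} is required only for non-random $M_n$, then \eqref{eq:conc} holds.
\end{enumerate}
\end{theorem}

The proofs are in Appendix \ref{app:proofs}.

\section{Counterexamples}

We show that the normal limit fails under the other ways of settling the three points above. In both examples $\Theta=\mathcal H=\mathbb R$ and $\beta_0=0$. The data are independent $\mathcal N(\beta_0,1)$ variables $y_1,\dots,y_n$ with mean $\bar y$, together with an independent ancillary variable $U$, uniform on $(1,2)$. The prior $\pi_0$ is uniform on $[-1,1]$, and $\Pi_0=\mathcal N(0,1)$. We take $h=z^2/2$ and $\lambda=1$, so that $L_n=g\exp(-z^2)$, and abbreviate $x=\sqrt n(\beta-\bar y)$. The calculations are in Appendix \ref{app:examples}.

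\begin{example}\label{ex:shoulder}
Let $\psi\le1$ be a smooth, even probability density that vanishes outside $[-1,1]$ and is non-increasing on $[0,1]$. Define scales $r_1=2$ and $r_{j+1}=\exp(r_j^2/2)$. For large $n$, let $J_n$ be the largest $j$ with $r_{2j}\le n^{1/4}$, so that $J_n\to\infty$, and set
\[
g(y;\beta,z)=k_n(x)=e^{-x^2/2}+R_n^{-1}\psi(x/R_n),\qquad R_n=r_{\lceil UJ_n\rceil}.
\]
The joint and marginal likelihoods are both maximized at $\hat\beta_n=\bar y$, and Assumption \ref{as:lan} holds with $H_0=1$. Moreover,
\begin{align}
&\Delta_n(M)\ge M^2/(4n)&&\text{simultaneously for all }M\ge2,\label{eq:ex1}\\
&\Pr\{\Delta_n(M)\ge M^2/4\}\ge1-1/J_n&&\text{for each non-random }M\ge2.\label{eq:ex2}
\end{align}
By \eqref{eq:ex1}, the printed separation condition holds, even for data-dependent radii. By \eqref{eq:ex2}, the averaged condition holds for all non-random $M_n\to\infty$. Nevertheless, $\dtv\{q_n,\mathcal N(0,1)\}>1/4$ with probability tending to one.
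\end{example}

\begin{remark}
The failure is not caused by misspecification. The kernel is the exact likelihood when one observes $(\bar y,U)$ and $\sqrt n(\bar y-\beta)$ has density proportional to $k_n$ given $U$. Our calculations use only that $\bar y\to0$, which holds in that model too. Nor is the failure excluded by Assumptions 1--3 of \citet{zeng2025}. If we take $\mathcal H=\{0\}$, the posterior of $\beta$ is unchanged, their first assumption is trivial, the second is the expansion above, and the third follows from $k_n\le2$.
\end{remark}

\begin{example}\label{ex:spike}
Let
\[
g(y;\beta,z)=e^{-x^2/2}\bigl\{1+n\,1(|z|\le1/n\text{ or }|x-U|\le1/n)\bigr\}.
\]
The joint likelihood is maximized at $(\bar y,0)$, and we take $\hat\beta_n=\bar y$. Assumption \ref{as:sep} holds in full, and Assumption \ref{as:lan} holds with $H_0=1$ for every non-random bounded sequence, but \eqref{eq:tv} fails. Hence the marginal likelihood in Theorem \ref{thm:fixed}(a) cannot be replaced by the joint likelihood.
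\end{example}

\section{Discussion}

We have derived the normal limit of the gradient-bridged posterior from one weighted inequality, which is proved by evaluating each hypothesis at a single point. Contraction at rate $n^{-1/2}$ then comes out of \eqref{eq:tv} as a consequence. The form of the penalty in \eqref{eq:model} is never used, so the argument applies equally to other loss-based posteriors with nuisance parameters.

Like the original theorem, our result leaves the expansion and the separation condition to be verified in each model. Also, the log-likelihood in Example \ref{ex:shoulder} is not a sum of independent, identically distributed terms, so the example does not contradict \citet[Lemma 6.1]{bickel2012}. It would be useful to know which structural conditions on $g$ and $h$ make non-random radii sufficient for \eqref{eq:tv}.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:main}]
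Call $x$ \emph{bad} if it violates \eqref{eq:main}, and let $E_n$ be the event that the bad points have positive Lebesgue measure. Let $x_n=x_n(y)$ be a bad point on $E_n$, and zero otherwise. Up to a null event, this choice can be made measurable. Indeed, a sequence of independent standard normal vectors almost surely visits any given set of positive measure. By Fubini's theorem, some fixed realization of it contains a bad point for almost every $y\in E_n$, and we take the first one.

Fix $K$ and put $h_n=x_n1(\|x_n\|\le K)$. Then $f_n(h_n)=f(h_n)+o_P(1)$ by Assumption \ref{as:lan}, and $p_n(h_n)=1+o_P(1)$ by continuity of $\pi_0$ at $\beta_0$. Therefore
\[
\Pr(E_n,\ \|x_n\|\le K)\le\Pr\bigl\{|f_n(h_n)p_n(h_n)-f(h_n)|>\eta e^{-K}\bigr\}\to0.
\]
As this holds for each $K$, we have $\Pr(E_n,\ \|x_n\|\le K_n)\to0$ for some non-random $K_n\to\infty$.

Now apply Assumption \ref{as:sep} with $M_n=\max(\|x_n\|,K_n)$. Outside an event of vanishing probability, $\|x_n\|>K_n$ implies
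\[
L_n(\hat\beta_n+x_n/\sqrt n,z)\le e^{-\delta\|x_n\|^2}L_n(\hat\beta_n,z)\quad\text{for all }z,
\]
and integration over $z$ gives $f_n(x_n)\le e^{-\delta\|x_n\|^2}$. For large $n$, both $e^{-\delta\|x\|^2}$ and $f(x)$ are at most $\eta e^{-\|x\|}$ on $\{\|x\|>K_n\}$. Then $f_n(x_n)p_n(x_n)+f(x_n)\le\eta\,w_n(x_n)$, so $x_n$ is not bad. Hence $\Pr(E_n,\ \|x_n\|>K_n)\to0$ as well, and $\Pr(E_n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
Choose $\rho>0$ with $\pi_0\le2\pi_0(\beta_0)$ on $B_{2\rho}(\beta_0)$. The event $G_n=\{\|\hat\beta_n-\beta_0\|<\rho\}$ has probability tending to one. On it, $p_n(x)\le2$ for $\|x\|\le\rho\sqrt n$, so
\[
\int w_n\le3\int e^{-\|x\|}\dd x+\frac{e^{-\rho\sqrt n}\,n^{d/2}}{\pi_0(\beta_0)}\le C
\]
for a constant $C$. By Lemma \ref{lem:main}, $D_n=\int|f_np_n-f|$ is at most $C\eta$ with probability tending to one. Since $\eta$ is arbitrary, $D_n=o_P(1)$.

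Let $Z_n=\int f_np_n$ and $Z=\int f$. Then $Z_nq_n=f_np_n$ and $|Z_n-Z|\le D_n$, so
\[
\dtv\bigl\{q_n,\mathcal N(0,H_0^{-1})\bigr\}=\frac1{2Z}\int|Zq_n-f|\le\frac{|Z-Z_n|+D_n}{2Z}\le\frac{D_n}{Z}.
\]
This proves \eqref{eq:tv}. When $\|\hat\beta_n-\beta_0\|<\epsilon/2$, the posterior mass outside $B_\epsilon(\beta_0)$ is at most the mass that $q_n$ gives to $\{\|x\|\ge\epsilon\sqrt n/2\}$. The normal mass of this set tends to zero, so \eqref{eq:conc} follows from \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For each fixed $x$, we have $f_n(x)p_n(x)\to f(x)$ in probability.

(a) Here $f_n\le1$, so on $G_n$ we have $|f_np_n-f|\le2$ for $\|x\|\le\rho\sqrt n$. By Fubini's theorem and bounded convergence, the expectation of $1_{G_n}\int_{\|x\|\le K}|f_np_n-f|$ tends to zero for each $K$, and hence also along some $K=K_n\to\infty$. Choose $x_n$ as in the proof of Lemma \ref{lem:main}, but among the bad points with $\|x\|>K_n$. The last paragraph of that proof shows that these points form a null set with probability tending to one. Thus $D_n\le C\eta+o_P(1)$, and we conclude as in Theorem \ref{thm:bvm}.

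(b) By Fubini's theorem and dominated convergence, $\int\min(f_np_n,f)\to Z$ in mean, so $\Pr(Z_n\ge Z/2)\to1$. Separation at $M_n=\log n$ gives, with probability tending to one,
\[
\int_{\|x\|\ge\log n}q_n\le\frac{2e^{-\delta(\log n)^2}n^{d/2}}{Z\pi_0(\beta_0)}\to0.
\]
Together with $\hat\beta_n\to\beta_0$, this proves \eqref{eq:conc}.
\end{proof}

\section{Calculations for the counterexamples}\label{app:examples}

\subsection{Example \ref{ex:shoulder}}

The function $k_n$ is even and strictly decreasing in $|x|$. Hence $\hat\beta_n=\bar y$, $f_n=k_n/k_n(0)$ and $\Delta_n(M)=-\log f_n(M)$. The scale $R_n$ is uniform on $\{r_{J_n+1},\dots,r_{2J_n}\}$, so $r_{J_n}\le R_n\le n^{1/4}$. Assumption \ref{as:lan} follows from
\[
\sup_{|x|\le K}\bigl|\log f_n(x)+x^2/2\bigr|\le e^{K^2/2}/R_n\to0.
\]

Suppose that $R_n=r_j$, so that $R_n^{-1}=\exp(-r_{j-1}^2/2)$. The second term of $k_n(M)$ is at most $\exp(-M^2/2)$ for $0\le M\le r_{j-1}$, and vanishes for $M\ge r_j$. Since $k_n(0)\ge1$, every $M\ge2$ outside $(r_{j-1},r_j)$ satisfies
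\[
f_n(M)\le2e^{-M^2/2}\le e^{-M^2/4}.
\]
The $J_n$ possible intervals $(r_{j-1},r_j)$ are disjoint and equally likely, which proves \eqref{eq:ex2}. For $M$ inside the interval, $\Delta_n(M)\ge\Delta_n(2)\ge1\ge M^2/n$, which completes the proof of \eqref{eq:ex1}.

Finally, $\int k_n=1+\sqrt{2\pi}$. When $|\bar y|\le1/2$, the prior ratio $p_n\le1$ equals one on $[-R_n,R_n]$, so $q_n\ge k_n/(1+\sqrt{2\pi})$ there. It follows that
\[
\int_{|x|>\sqrt{R_n}}q_n\ge\frac{1-2/\sqrt{R_n}}{1+\sqrt{2\pi}}\to\frac1{1+\sqrt{2\pi}}>\frac14,
\]
whereas the standard normal mass of the same set tends to zero.

\subsection{Example \ref{ex:spike}}

Let $n\ge2$ and $I_n=[U-1/n,U+1/n]\subset(0,3)$. For $|x|\ge3$ and every $z$, we have $l_n(\bar y,z)-l_n(\beta,z)=x^2/2$. Thus Assumption \ref{as:sep} holds with $\delta=1/2$.

Put $c=\int e^{-z^2}\dd\Pi_0(z)$ and $c_n=c+n\int_{|z|\le1/n}e^{-z^2}\dd\Pi_0(z)\le c+1$. Then
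\[
f_n(x)=e^{-x^2/2}\quad(x\notin I_n),\qquad f_n(x)=e^{-x^2/2}(1+n)c/c_n\ge an\quad(x\in I_n),
\]
where $a=e^{-9/2}c/(c+1)$. A non-random $h_n$ lies in $I_n$ with probability at most $2/n$, and otherwise the expansion in Assumption \ref{as:lan} is exact. Yet for $|\bar y|\le1/2$ and large $n$, the density $q_n$ gives $I_n$ mass at least $2a/(2a+\sqrt{2\pi})$, while its standard normal mass is at most $1/n$. Hence \eqref{eq:tv} fails.

\end{document}
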